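\documentclass[hidelinks,onefignum,onetabnum]{siamart251216}
\usepackage{amsmath,amssymb}
\usepackage{algpseudocode}
\usepackage{enumitem}
\newcommand{\xlb}{\underline{x}}
\newcommand{\xub}{\overline{x}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\headers{Parameter-free Gradient Sliding under Unknown Noise}{}
\title{The Price of Parameter-free Gradient Sliding under Unknown Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient sliding minimizes a sum of convex functions while calling each oracle about as often as if its summand were minimized alone. For exact oracles, Wu, Ouyang, Zhang, and Luo achieved this without knowing the smoothness constants. We prove that it is impossible when the oracles have unknown noise levels, and we determine the resulting trade-off up to logarithmic factors. The summands are H\"older smooth, the feasible set has a known finite prox-diameter, and the noise has a finite moment of order $q\in[2,\infty]$. Let $p=q/(q-1)$. For $f+g$, a method that is given the accuracy $\eps$ can limit its excess calls to $\tO((\sigma_f/\eps)^{a})$ for $g$ and $\tO((\sigma_g/\eps)^{b})$ for $f$ if and only if $ab\ge p^2$. For more summands, the same product condition must hold along every cycle. In particular, let $f$ be Lipschitz and $g$ smooth, and require a nearly optimal total number of calls. If the oracle of $g$ is exact but is not known to be exact, then its optimal count is of order $\eps^{-p^2/2}$ when $\eps$ is given and $\eps^{-p}$ when it is not, compared with $\eps^{-1/2}$ for known constants. Under a finite-variance assumption alone, both orders equal $\eps^{-2}$ and sliding gives no polynomial saving. The upper bounds come from a single-loop sliding scheme that uses neither linesearch nor function values. The lower bounds hold for all randomized algorithms in sufficiently high dimension.
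\end{abstract}

\begin{keywords}
composite optimization, parameter-free method, stochastic gradient sliding, lower complexity bounds
\end{keywords}
\begin{MSCcodes}
90C25, 90C15, 68Q25
\end{MSCcodes}

\section{Introduction}
We study the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in X}\ F(x):=\sum\nolimits_{i=1}^m f_i(x),
\end{equation}
where $m\ge2$, $X\subset\mathbb R^d$ is compact and convex, and each $f_i:\mathbb R^d\to\mathbb R$ is convex with a measurable subgradient selection $f_i'$. When $m=2$ we call the summands $f$ and $g$ and also use these letters as indices. We write $x^*$ for a fixed minimizer, and call $x\in X$ an $\eps$-solution if $F(x)-F(x^*)\le\eps$.

We are given a norm $\|\cdot\|$, a continuously differentiable function $\omega$, and a number $D$ such that $V(x,z):=\omega(z)-\omega(x)-\langle\nabla\omega(x),z-x\rangle$ satisfies
\begin{equation}\label{eq:V}
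\tfrac12\|z-x\|^2\le V(x,z)\le\tfrac12D^2,\qquad\forall x,z\in X.
\end{equation}
Each summand satisfies, for some $\nu_i\in[0,1]$ and $M_i\ge0$, the H\"older condition
\begin{equation}\label{eq:holder}
f_i(y)-f_i(x)-\langle f_i'(x),y-x\rangle\le\tfrac{M_i}{1+\nu_i}\|y-x\|^{1+\nu_i},\qquad\forall x,y\in X.
\end{equation}
A call to oracle $i$ at $x\in X$ returns $f_i'(x)+\xi$. Given the past, the law of $\xi$ depends only on $i$ and $x$, and
\begin{equation}\label{eq:noise}
\E\xi=0,\qquad(\E\|\xi\|_*^{q_i})^{1/q_i}\le\sigma_i,\qquad q_i\in[2,\infty].
\end{equation}
The case $q_i=2$ is the usual bounded-variance model, $q_i=\infty$ means $\|\xi\|_*\le\sigma_i$ almost surely, and $\sigma_i=0$ means that the oracle is exact. We write $p_i:=q_i/(q_i-1)\in[1,2]$ for the conjugate exponent.

For an accuracy $\eps>0$, set
\begin{equation}\label{eq:benchmark}
S_i:=1+\Big(\frac{M_iD^{1+\nu_i}}{\eps}\Big)^{\frac2{1+3\nu_i}},\qquad
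s_i:=\frac{\sigma_iD}{\eps},\qquad N_i^*:=S_i+s_i^2,
\end{equation}
and let $N^*:=\sum_iN_i^*$ and $\Lambda:=\log_2(2N^*)$. The notation $\tO$ hides powers of $\Lambda$. On a Euclidean ball of high dimension, $N_i^*$ is the optimal order of the number of calls needed to minimize $f_i$ alone \cite{NY83,Lan12,Nes15}. A method \emph{separates} the oracle complexities if it solves \eqref{eq:problem} with about $N_i^*$ calls to oracle $i$ for every $i$ at once.

Separation originates in the gradient sliding (GS) method of Lan \cite{Lan16}. For a Lipschitz $f$ and a smooth $g$, GS makes $\cO(\eps^{-2})$ calls to $f$ and only $\cO(\eps^{-1/2})$ calls to $g$, and the oracle of $f$ may be stochastic. Lan and Ouyang \cite{LO22} treated two smooth summands. Nguyen and Gasnikov \cite{NG26} handle several H\"older smooth summands and obtain a separate variance term for each stochastic oracle. In all of these methods the frequencies of the calls are computed from the problem constants.

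A second line of work removes the need for such constants. Universal methods adapt to unknown smoothness \cite{Nes15}, and on a domain of known diameter they also adapt to an unknown noise level \cite{KLBC19,RKWAC24}, but they call all oracles equally often. Some prior information, such as the diameter, is indispensable in the stochastic setting \cite{AK24,CH24,KJ24}. Wu, Ouyang, Zhang, and Luo \cite{WOZL26} joined the two lines for exact oracles. Their method takes the accuracy $\eps$ as input and separates the gradient counts of a H\"older smooth summand and an easier smooth summand whose constants are both unknown. Adapting their terminology, we call an algorithm \emph{parameter-free} if it may use $\eps$, a confidence level, and the geometry $(X,V,D)$, but none of $M_i$, $\nu_i$, $\sigma_i$.

\subsection{Challenges of parameter-free stochastic GS and our contributions}
Any two of separation, freedom from parameters, and tolerance to noise can thus be had together. We ask whether all three can.

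With exact oracles, a linesearch test tells the method which summand needs more calls. Noise creates two difficulties. The first is algorithmic: the test is no longer available, and discarding inner loops after a failed test would bias the samples that are kept. The second is information-theoretic. An oracle can return identical answers for a long time while part of its mean is carried by a rare event. The method must then keep calling oracles that appear to need no more calls, and it has to choose their relative frequencies without any data. Whatever it chooses, noise in one oracle is paid for by the others.

We make three contributions. First, we give a single-loop sliding scheme that accepts arbitrary call budgets, uses no smoothness or noise constants, and returns a computable error indicator for each summand. The indicator of oracle $i$ becomes reliable after about $s_i^{p_i}$ calls, which is far fewer than $s_i^2$ when $q_i>2$. Second, we characterize all power-law trade-offs that parameter-free methods can achieve. Third, we measure the value of two pieces of side information, namely that an oracle is exact and that the target accuracy is $\eps$. Each of them can change the exponent of the complexity.

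Several ingredients are borrowed. Attaching a prox term to each summand is the basic device of GS \cite{Lan16,LO22}. Our rule for the prox weights is an explicit variant of the one in \cite{RKWAC24}. Lemma~\ref{lem:false} is a martingale bound of empirical Bernstein type \cite{MP09}. Hiding a mean in a rare event goes back to \cite{BS56} and underlies the single-oracle lower bounds of \cite{AK24,CH24,KJ24}. Forced sampling and trade-offs caused by an unknown scale are familiar in bandit problems \cite{AGS10,HS23}. Our hard functions modify those of \cite{NY83,WS16}.

\subsection{Organization and main results}
An algorithm may be randomized, and it chooses each oracle and each query point in $X$ adaptively. It holds an \emph{incumbent} in $X$, which it may replace after each call. As in \cite{WOZL26}, it is not required to stop. It \emph{reaches} accuracy $\eps$ when the incumbent is an $\eps$-solution for the first time. It \emph{settles} once the incumbent is an $\eps$-solution and remains one forever. Our upper bounds count the calls made until the algorithm settles, while our lower bounds already apply to reaching.

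\begin{theorem}\label{thm:main}
Fix $m\ge2$, moment orders $q_1,\dots,q_m\in[2,\infty]$, and exponents $\alpha_{il}\in[0,\infty)$ for $i\ne l$. The following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item For every $\beta\in(0,1)$ there are a parameter-free algorithm and a constant $C$ such that, for every instance satisfying \eqref{eq:V}--\eqref{eq:noise} and every $\eps>0$, with probability at least $1-\beta$ the algorithm settles after at most
\begin{equation}\label{eq:main}
C\Lambda^C\Big(N_i^*+\sum\nolimits_{l\ne i}s_l^{\alpha_{il}}\Big)
\end{equation}
calls to oracle $i$, for all $i$.
\item For all $r\ge2$ and all distinct indices $i_1,\dots,i_r$, with $i_{r+1}:=i_1$,
\[
\prod\nolimits_{t=1}^r\alpha_{i_{t+1}i_t}\ \ge\ \prod\nolimits_{t=1}^rp_{i_t}.
\]
\end{enumerate}
\end{theorem}

Separation corresponds to $\alpha_{il}=0$. It is therefore impossible, even for bounded noise. Table~\ref{tab:summary} specializes our results to the setting of \cite{Lan16}.

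\begin{table}[htbp]
\centering
\caption{Worst-case calls to $g$ when $f$ is Lipschitz, $g$ is smooth, the oracle of $g$ happens to be exact, and the other constants are of order one. The method must make $\tO(N^*)$ calls in total on every instance consistent with what it knows. Here $q_f=q_g=q$ and $p=q/(q-1)$. The second row is tight up to a factor $\log\log(1/\eps)$ for $q=2$. The last two rows are tight up to logarithmic factors for all $q$.}
\label{tab:summary}
\small
\begin{tabular}{lll}
\hline
Known besides $(X,V,D)$ and $q$ & Calls to $g$ & Reference\\
\hline
all constants & $\eps^{-1/2}$ & \cite{Lan16}\\
$\eps$, and that $\sigma_g=0$ & $\eps^{-1/2}\log(1/\eps)$ & Corollary~\ref{cor:lan}, Theorem~\ref{thm:log}\\
$\eps$ & $\eps^{-p^2/2}$ & Corollary~\ref{cor:total}\\
nothing & $\eps^{-p}$ & Theorems~\ref{thm:any} and~\ref{thm:anylower}\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:proto} develops the sliding scheme for given budgets. Section~\ref{sec:pf} turns it into a parameter-free method. Section~\ref{sec:lower} contains the lower bounds for known $\eps$ and the proof of Theorem~\ref{thm:main}. Section~\ref{sec:any} treats unknown $\eps$, and Section~\ref{sec:conclusion} concludes. Two proofs are given in the appendix. Because we assume a bounded prox-diameter and lose logarithmic factors, our upper bounds do not contain those of \cite{WOZL26} for exact oracles.

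\section{Prototype: Stochastic Universal Gradient Sliding (SUGS)}\label{sec:proto}
\subsection{Proposed SUGS algorithm}
Let $n_1,\dots,n_m$ be positive integers. Summand $i$ divides the time interval $[0,1]$ by its own grid,
\[
A_{i,k}:=(k/n_i)^2,\qquad I_{i,k}:=[A_{i,k-1},A_{i,k}),\qquad a_{i,k}:=A_{i,k}-A_{i,k-1}\le 2/n_i.
\]
On each of its intervals it contributes one linear term and one prox term to a common subproblem. The solutions of these subproblems form a piecewise constant path $z:[0,1)\to X$, and the output is the average of this path. The grids need not be nested, so there are no inner and outer loops, and the summands need not be ordered by difficulty.

\begin{algorithm}[h]
\caption{SUGS$(n_1,\dots,n_m)$}\label{alg:sugs}
\begin{algorithmic}[1]
\State Initialization: $c_{i,0}=\xub_{i,0}=x_0\in X$ and $\eta_{i,1}=0$ for all $i$
\For{each point $t$ of the union of the grids, in increasing order}
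\State For each $(i,k)$ with $k\ge1$ and $A_{i,k}=t$, close $I_{i,k}$: compute
\[
w_{i,k}=\tfrac1{a_{i,k}}\int_{I_{i,k}}z(u)\,du,\qquad
\xub_{i,k}=\tfrac1t\int_0^tz(u)\,du,
\]
and $c_{i,k}=\operatorname{argmin}_{x\in X}\int_{I_{i,k}}V(z(u),x)\,du$. Call oracle $i$ twice at $\xub_{i,k}$ to get $\overline G_{i,k}$ and $\overline G'_{i,k}$, and set
\[
\eta_{i,k+1}=\eta_{i,k}+\tfrac1{D^2}\big[a_{i,k}\langle\overline G_{i,k}-G_{i,k},w_{i,k}-c_{i,k-1}\rangle-\tfrac{\eta_{i,k}}2\|w_{i,k}-c_{i,k-1}\|^2\big]_+
\]
\State For each $(i,k)$ with $k\le n_i$ and $A_{i,k-1}=t$, open $I_{i,k}$: set $k_i=k$ and
\[
\xlb_{i,k}=(A_{i,k-1}\xub_{i,k-1}+a_{i,k}c_{i,k-1})/A_{i,k},
\]
and call oracle $i$ twice at $\xlb_{i,k}$ to get $G_{i,k}$ and $G'_{i,k}$
\State If $t<1$, let the value of $z$ until the next grid point be a solution of
\begin{equation}\label{eq:sub}
\min_{x\in X}\ \sum\nolimits_{i=1}^m\Big[\langle G_{i,k_i},x\rangle+\tfrac{\eta_{i,k_i}}{a_{i,k_i}}V(c_{i,k_i-1},x)\Big]
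\end{equation}
\EndFor
\State Output $\hat x=\int_0^1z(u)\,du$ and, for each $i$, $P_i=\frac32D^2\eta_{i,n_i+1}$ and
\[
Q_i=\tfrac{2D}{n_i}\Big(\sum\nolimits_{k=1}^{n_i}\big(\|G_{i,k}-G'_{i,k}\|_*^2+\|\overline G_{i,k}-\overline G'_{i,k}\|_*^2\big)\Big)^{1/2}
\]
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:sugs} calls oracle $i$ exactly $4n_i$ times. All integrals are running sums. Each minimization is one prox-mapping, except that \eqref{eq:sub} is a linear minimization while all prox weights vanish. The primed samples enter only $Q_i$, which measures the noise that has actually been seen.

\subsection{Convergence analysis of SUGS}
Let $\xi_{i,k}:=G_{i,k}-f_i'(\xlb_{i,k})$ and $\overline\xi_{i,k}:=\overline G_{i,k}-f_i'(\xub_{i,k})$, and define
\begin{align*}
Z_i&:=\sum\nolimits_{k=1}^{n_i}a_{i,k}\big[\langle\xi_{i,k},x^*-c_{i,k-1}\rangle+\langle\overline\xi_{i,k},c_{i,k-1}-w_{i,k}\rangle\big],\\
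R_i&:=\tfrac{6D}{n_i}\Big(\sum\nolimits_{k=1}^{n_i}\big(\|\xi_{i,k}\|_*^2+\|\overline\xi_{i,k}\|_*^2\big)\Big)^{1/2}.
\end{align*}
The next proposition splits the error into the observed terms $P_i$ and the unobserved terms $Z_i$.

\begin{proposition}\label{prop:path}
On every sample path,
\begin{equation}\label{eq:path}
F(\hat x)-F(x^*)\le\sum\nolimits_{i=1}^m(P_i+Z_i)
\quad\text{and}\quad
P_i\le\frac{18M_iD^{1+\nu_i}}{n_i^{(1+3\nu_i)/2}}+R_i.
\end{equation}
Moreover, $\E Z_i=0$, and $\E Z_i^2$, $\E Q_i^2$, $\E R_i^2$ are all at most $72\sigma_i^2D^2/n_i$.
\end{proposition}

\begin{proof}
Write $r_{i,k}:=\|w_{i,k}-c_{i,k-1}\|\le D$, and drop the index $i$ whenever only one summand is involved. We have $\xub_k-\xlb_k=(a_k/A_k)(w_k-c_{k-1})$. By convexity,
\begin{align*}
A_kf(\xub_k)&\le A_kf(\xlb_k)+a_k\langle f'(\xub_k),w_k-c_{k-1}\rangle,\\
A_kf(\xlb_k)&\le A_{k-1}f(\xub_{k-1})+a_kf(x^*)+a_k\langle f'(\xlb_k),c_{k-1}-x^*\rangle.
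\end{align*}
We add these inequalities and sum over $k$. Since $\xub_n=\hat x$, this gives
\begin{equation}\label{eq:one}
f(\hat x)-f(x^*)\le\sum\nolimits_ka_k\langle G_k,w_k-x^*\rangle+\sum\nolimits_ka_k\langle\overline G_k-G_k,w_k-c_{k-1}\rangle+Z.
\end{equation}
At every time $u$, the optimality condition of \eqref{eq:sub} reads
\[
\sum_i\langle G_{i,k_i},z(u)-x^*\rangle\le\sum_i\tfrac{\eta_{i,k_i}}{a_{i,k_i}}\big[V(c_{i,k_i-1},x^*)-V(z(u),x^*)-V(c_{i,k_i-1},z(u))\big].
\]
By \eqref{eq:V} and Jensen's inequality, the average of $V(c_{k-1},z(u))$ over $I_k$ is at least $r_k^2/2$. The average of $V(z(u),\cdot)$ over $I_k$ is a nonnegative function that differs from $\omega$ by an affine function and is minimized over $X$ at $c_k$. Its value at $x^*$ is therefore at least $V(c_k,x^*)$. Integrating over $[0,1]$, we obtain
\begin{align}
\sum\nolimits_{i,k}a_{i,k}\langle G_{i,k},w_{i,k}-x^*\rangle
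&\le\sum\nolimits_{i,k}\eta_{i,k}\big[V(c_{i,k-1},x^*)-V(c_{i,k},x^*)-\tfrac12r_{i,k}^2\big]\nonumber\\
&\le\sum\nolimits_i\tfrac12D^2\eta_{i,n_i+1}-\sum\nolimits_{i,k}\tfrac12\eta_{i,k}r_{i,k}^2.\label{eq:two}
\end{align}
The last step uses summation by parts, the monotonicity of $\eta_{i,k}$ in $k$, and \eqref{eq:V}. By the update rule, $a_k\langle\overline G_k-G_k,w_k-c_{k-1}\rangle-\eta_kr_k^2/2\le D^2(\eta_{k+1}-\eta_k)$. Summing \eqref{eq:one} over $i$ and inserting \eqref{eq:two} proves the first inequality in \eqref{eq:path}.

For the second inequality, apply \eqref{eq:holder} in both directions to get $\langle f'(y)-f'(x),y-x\rangle\le\frac{2M}{1+\nu}\|y-x\|^{1+\nu}$. Since $a_k/A_k\le2/k$, we have $A_k(a_k/A_k)^{1+\nu}\le(2/n)^{1+\nu}$. Also $2^\nu\le1+\nu$ and $r_k^{1+\nu}(D/\sqrt n)^{1-\nu}\le r_k^2+D^2/n$. With $\hat L:=4MD^{\nu-1}n^{-(1+3\nu)/2}$, these facts yield
\[
a_k\langle f'(\xub_k)-f'(\xlb_k),w_k-c_{k-1}\rangle\le4M(r_k/n)^{1+\nu}\le\hat L(r_k^2+D^2/n).
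\]
Let $\zeta_k:=a_k\|\overline\xi_k-\xi_k\|_*$. For any $\lambda>0$ we have $\zeta_kr_k\le\lambda r_k^2/2+\zeta_k^2/(2\lambda)$, and hence
\[
\eta_{k+1}\le\eta_k+\tfrac12[2\hat L+\lambda-\eta_k]_++\tfrac{\hat L}n+\tfrac{\zeta_k^2}{2\lambda D^2}
\le\max\{\eta_k,2\hat L+\lambda\}+\tfrac{\hat L}n+\tfrac{\zeta_k^2}{2\lambda D^2}.
\]
By induction, $D^2\eta_{n+1}\le3\hat LD^2+\lambda D^2+\sum_k\zeta_k^2/(2\lambda)$. Taking the infimum over $\lambda$ gives $D^2\eta_{n+1}\le3\hat LD^2+D(2\sum_k\zeta_k^2)^{1/2}$. The bound on $P$ follows from $\zeta_k^2\le8(\|\xi_k\|_*^2+\|\overline\xi_k\|_*^2)/n^2$.

Finally, $Z$ is a sum of $2n$ martingale differences, because each noise vector is paired with a vector of norm at most $2D/n$ that is fixed before the noise is drawn. Thus $\E Z=0$ and $\E Z^2\le8\sigma^2D^2/n$. The bounds $\E Q^2\le32\sigma^2D^2/n$ and $\E R^2\le72\sigma^2D^2/n$ follow directly from \eqref{eq:noise}.
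\end{proof}

In particular, for any budgets,
\[
\E F(\hat x)-F(x^*)\le\sum\nolimits_i\big(18M_iD^{1+\nu_i}n_i^{-(1+3\nu_i)/2}+9\sigma_iDn_i^{-1/2}\big).
\]
The problem constants are thus needed only to choose the budgets. We record three simple choices for later comparison.

\begin{corollary}\label{cor:basic}
Each of the following statements holds with probability at least $1-\beta$, with constants depending only on $m$ and $\beta$. The incumbent is the latest output of SUGS.
\begin{enumerate}[label=(\alph*)]
\item If all constants are known, one run finds an $\eps$-solution with $\cO(N_i^*)$ calls to oracle $i$, for all $i$.
\item The runs with $n_1=\dots=n_m=2^h$, $h=0,1,\dots$, settle after $\cO(N^*)$ calls in total.
\item Let $m=2$, and let $g$ have an exact oracle and be $L$-smooth with $L>0$ known. The runs with $n_g=\lceil6D\sqrt{L/\eps}\,\rceil$ and $n_f=2^h$, $h=0,1,\dots$, settle after $\cO(N_f^*)$ calls to $f$ and $\cO(S_g\log(2N_f^*))$ calls to $g$.
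\end{enumerate}
\end{corollary}

\begin{proof}
If $n_i\ge(72m)^2S_i$, then the deterministic term in the bound on $P_i$ is at most $\eps/(4m)$. By Chebyshev's inequality, $\PP(R_i+Z_i>\eps/(4m))=\cO(s_i^2/n_i)$. Along a doubling sequence of budgets these bounds form a geometric series, so their sum over all $n_i\ge Cs_i^2$ is at most $\beta/m$ for a large $C$. In part (c) we also have $P_g\le\eps/2$ and $Z_g=0$ in every run. The claims now follow from \eqref{eq:path}.
\end{proof}

\subsection{Reliability of the error indicators}
A parameter-free method sees $Q_i$ but not $Z_i$. The next lemma bounds the probability that $Q_i$ is misleadingly small.

\begin{lemma}\label{lem:false}
Let $\delta>0$ and $\kappa\ge2$. If $q_i<\infty$, then
\[
\PP(Z_i>\delta\text{ and }\kappa Q_i\le\delta)\le e^{-\kappa^2/32}+2n_i\Big(\frac{2\kappa^2\sigma_iD}{\delta n_i}\Big)^{q_i}.
\]
If $q_i=\infty$ and $2\kappa^2\sigma_iD\le\delta n_i$, the bound holds without the last term.
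\end{lemma}

\begin{proof}
Drop the index $i$ and number the $2n$ pairs of calls in chronological order. Let $\xi_t$ and $\xi_t'$ be the two noise vectors of pair $t$. We can write $Z=(2D/n)\sum_tY_t$ with $Y_t=\langle\xi_t,v_t\rangle$, where $\|v_t\|\le1$ and $v_t$ is determined by the history before pair $t$. Put $Y_t':=\langle\xi_t',v_t\rangle$ and $b:=\delta n/(2D)$. Given that history, $Y_t$ and $Y_t'$ are independent and identically distributed with mean zero. On the event in the statement,
\begin{equation}\label{eq:event}
\sum\nolimits_tY_t>b\qquad\text{and}\qquad\sum\nolimits_t(Y_t-Y_t')^2\le b^2/\kappa^2.
\end{equation}

Let $B:=b/\kappa^2$ and $\pi:=(\sigma/B)^q$, with $\pi:=0$ if $q=\infty$. The last term in the statement is $2n\pi$, so we may assume $2n\pi\le1$. Let $U_t$ and $U_t'$ be the projections of $Y_t$ and $Y_t'$ onto $[-B,B]$, and let $\mu_t$ and $\varsigma_t^2$ be their conditional mean and variance. By \eqref{eq:noise}, $\PP(U_t\ne Y_t)\le\pi$ and $|\mu_t|\le B\pi$. In particular, $\sum_t\mu_t\le B\le b/2$.

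Set $\lambda:=1/(8B)$ and $W_t:=\lambda(U_t-\mu_t)-2\lambda^2(U_t-U_t')^2\le1/4$. The conditional mean of $W_t$ is $-4\lambda^2\varsigma_t^2$. Its conditional second moment is at most
\[
2\lambda^2\varsigma_t^2+8\lambda^4\cdot4B^2\cdot2\varsigma_t^2=3\lambda^2\varsigma_t^2.
\]
Since $e^w\le1+w+w^2$ for $w\le1$, it follows that $\E\exp(\sum_tW_t)\le1$. If \eqref{eq:event} holds and $U_t=Y_t$ for all $t$, then, because $|U_t-U_t'|\le|Y_t-Y_t'|$,
\[
\sum\nolimits_tW_t\ge\lambda b/2-2\lambda^2b^2/\kappa^2=\kappa^2/32.
\]
Markov's inequality and a union bound over the events $\{U_t\ne Y_t\}$ complete the proof.
\end{proof}

For $\delta$ of order $\eps$, the last term in Lemma~\ref{lem:false} is small once $n_i$ is somewhat larger than $s_i^{p_i}$. Thus about $s_i^{p_i}$ calls suffice to notice harmful noise, although $s_i^2$ calls may be needed to average it out.

\section{Parameter-free stochastic gradient sliding (PFSGS)}\label{sec:pf}
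We now run SUGS in rounds $j=1,2,\dots$, with budgets that depend on the earlier rounds. In round $j$ we use the indicators
\begin{equation}\label{eq:E}
E_i:=\max\{P_i,\kappa_jQ_i\},\qquad\kappa_j:=\sqrt{32\ln\ell_j},\qquad\ell_j:=8mj^2/\beta.
\end{equation}
The following lemma holds for any rule that chooses the budgets.

\begin{lemma}\label{lem:good}
Let $\delta:=\eps/(2m)$. There is a constant $K_0\ge1$, depending only on $m$ and $\beta$, such that with probability at least $1-\beta$ the following statements hold in every round $j$.
\begin{enumerate}[label=(\alph*)]
\item For each $i$, if $n_i\ge K_0(S_i+j^3s_i^2)$, then $E_i\le\delta$.
\item If $E_i\le\delta$ and $n_i\ge K_0j^3s_i^{p_i}$ for all $i$, then $\hat x$ is an $\eps$-solution.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i$ and $j$ and condition on the earlier rounds. By Proposition~\ref{prop:path} and Markov's inequality, both $R_i^2$ and $Q_i^2$ are at most $72\ell_j\sigma_i^2D^2/n_i$, except with probability $2/\ell_j$. Since $\ell_j\kappa_j^2=\cO(j^3)$, these bounds and \eqref{eq:path} give (a) for a large $K_0$.

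Next, Lemma~\ref{lem:false} gives a bound of at most $2/\ell_j$ whenever
\[
n_i\ge(2\ell_j)^{p_i-1}(4m\kappa_j^2s_i)^{p_i}.
\]
Since $p_i\le2$ and $\ell_j\kappa_j^4=\cO(j^3)$, this condition follows from $n_i\ge K_0j^3s_i^{p_i}$ for a large $K_0$. Outside these exceptional events, the hypotheses of (b) imply $P_i\le\delta$ and $Z_i\le\delta$ for all $i$, and (b) follows from \eqref{eq:path}. The total exceptional probability is at most $\sum_j4m/\ell_j<\beta$.
\end{proof}

Algorithm~\ref{alg:pf} doubles the budget of every summand whose indicator is too large. When no indicator is too large, it accepts the output and raises a lower limit on the budgets, in order to expose noise that has not been seen yet. The rates $\gamma_i$ of these lower limits are not problem constants. They express which oracles the user wishes to spare, and they select a point of the trade-off in Theorem~\ref{thm:main}.

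\begin{algorithm}[h]
\caption{Proposed PFSGS algorithm}\label{alg:pf}
\begin{algorithmic}[1]
\State Initialization: $\eps$, $\beta$, $\gamma\in[0,1]^m$, $\delta=\eps/(2m)$, $h=0$, and $n_i=1$ for all $i$
\For{$j=1,2,\dots$}
\State Run SUGS$(n_1,\dots,n_m)$ and compute the indicators \eqref{eq:E}
\If{$E_i\le\delta$ for all $i$}
\State Make $\hat x$ the incumbent, set $h\gets h+1$, and set $n_i\gets\max\{n_i,\lceil2^{\gamma_ih}\rceil\}$ for all $i$
\Else
\State Set $n_i\gets2n_i$ for every $i$ with $E_i>\delta$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose that $\gamma_l>0$ for every $l$ with $\sigma_l>0$. With probability at least $1-\beta$, Algorithm~\ref{alg:pf} settles after at most
\[
C\Lambda\Big[S_i+\Lambda^3s_i^2+\max_{l:\,\sigma_l>0}\big(\Lambda^3s_l^{p_l}\big)^{\gamma_i/\gamma_l}\Big]
\]
calls to oracle $i$, for all $i$. Here $C$ depends only on $m$, $\beta$, and $\gamma$, and an empty maximum is zero.
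\end{theorem}

\begin{proof}
We work on the event of Lemma~\ref{lem:good}. The constants $K_1,\dots,K_4$ below depend only on $m$, $\beta$, and $\gamma$. Let $h_j$ and $n_{i,j}$ be the values of $h$ and $n_i$ used in round $j$. By Lemma~\ref{lem:good}(a), the budget $n_i$ is doubled in round $j$ only if it is less than $K_0(S_i+j^3s_i^2)$. Hence
\begin{equation}\label{eq:cap}
2^{\gamma_ih_j}\le n_{i,j}\le\max\{2K_0(S_i+j^3s_i^2),\ \lceil2^{\gamma_ih_j}\rceil\},
\end{equation}
and $n_i$ is doubled at most $\log_2(2K_0j^3N^*)$ times before round $j$. Every round either increases $h$ or doubles a budget. Therefore $j-1\le h_j+m\log_2(2K_0j^3N^*)$, which implies
\begin{equation}\label{eq:rounds}
j\le K_1(h_j+\Lambda).
\end{equation}
In particular $h_j\to\infty$, so exactly one round is accepted for each value of $h$.

Let $\bar h$ be the smallest nonnegative integer such that
\[
2^{\gamma_lh}\ge K_0K_1^3(h+\Lambda)^3s_l^{p_l}\qquad\text{for all $h\ge\bar h$ and all $l$}.
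\]
The right-hand side vanishes if $\sigma_l=0$. Otherwise $\gamma_l>0$ and $s_l^{p_l}\le N^*\le2^\Lambda$. Hence $\bar h\le K_2\Lambda$. Let $J$ be the accepted round with $h_J=\bar h$. By \eqref{eq:cap} and \eqref{eq:rounds}, every accepted round $j\ge J$ satisfies the hypotheses of Lemma~\ref{lem:good}(b). The algorithm has therefore settled at the end of round $J$, and $J\le K_3\Lambda$.

If $\bar h\ge1$, its minimality gives an index $l$ with $\sigma_l>0$ and $2^{\gamma_l(\bar h-1)}\le K_4\Lambda^3s_l^{p_l}$. Thus $2^{\gamma_i\bar h}\le2(K_4\Lambda^3s_l^{p_l})^{\gamma_i/\gamma_l}$. The budgets never decrease, so oracle $i$ has been called at most $4Jn_{i,J}$ times by the end of round $J$. The claim now follows from \eqref{eq:cap}.
\end{proof}

Algorithm~\ref{alg:pf} does not use the moment orders, so Theorem~\ref{thm:upper} holds for all valid choices of $(q_i,\sigma_i)$. An oracle that is known to be exact can be given the rate zero. This yields a parameter-free version of the stochastic GS method of \cite{Lan16}.

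\begin{corollary}\label{cor:lan}
Let $m=2$ and $\sigma_g=0$. With probability at least $1-\beta$, Algorithm~\ref{alg:pf} with $(\gamma_f,\gamma_g)=(1,0)$ settles after $\cO(\Lambda S_g)$ calls to $g$ and $\cO(\Lambda^4N_f^*)$ calls to $f$.
\end{corollary}

\section{Lower bounds for parameter-free GS}\label{sec:lower}
In all lower bounds, $X$ is the Euclidean unit ball, $V(x,z)=\frac12\|z-x\|_2^2$, and $D=2$. Every noisy summand in our constructions is linear. The proofs remain valid if exact oracles also return function values and noisy oracles also return the sample value $\langle G,x\rangle$, where $G$ is the sampled gradient.

\subsection{The trade-off is unavoidable}
\begin{proposition}\label{prop:race}
Fix $\eps>0$, the moment orders, an integer $H\ge1$, and nonnegative integers $u_1,\dots,u_m$ of which at least two are positive. For every parameter-free algorithm there are an index $l$ with $u_l\ge1$ and an instance with the following properties.
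\begin{enumerate}[label=(\alph*)]
\item The summand $f_l$ is linear and $\sigma_l=24\eps u_l^{1/p_l}$. All other summands are zero and have exact oracles.
\item With probability at least $1/(2m)$, the algorithm does not reach accuracy $\eps$ unless it first makes more than $H$ calls in total, or at least $u_i$ calls to every oracle $i\ne l$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $d=6(H+1)$ and consider the \emph{null run}, in which every answer is zero. Call oracle $i$ \emph{deficient} while it has received fewer than $u_i$ calls. Stop the null run when only one oracle is deficient, when $H$ calls have been made, or when the algorithm halts, whichever happens first. At this time at least one oracle is deficient. Hence there is an index $l$ that is deficient at this time with probability at least $1/m$ over the internal randomness of the algorithm.

Let $k$ be uniform on $\{1,\dots,d\}$ and put $f_l(x):=-3\eps x_k$. Oracle $l$ returns $(B/\pi)\nabla f_l$, where $B$ is a fresh Bernoulli variable with mean $\pi:=1/(4u_l)$. This answer is unbiased. The $L^{q_l}$ norm of its noise is at most $3\eps(\pi^{-1/p_l}+1)\le24\eps u_l^{1/p_l}$.

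The first $u_l$ Bernoulli variables all vanish with probability at least $3/4$. If they do, and if $l$ is deficient at the end of the null run, then the actual run agrees with the null run up to that time. An $\eps$-solution must have $x_k\ge2/3$, and a point of $X$ has at most two such coordinates. The null run has at most $H+1$ incumbents and is independent of $k$. So, given the null run, none of its incumbents is an $\eps$-solution with probability at least $2/3$. The three sources of randomness are independent, and $\frac1m\cdot\frac34\cdot\frac23=\frac1{2m}$. Some fixed value of $k$ attains at least this probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the complete directed graph on $\{1,\dots,m\}$, give the arc $l\to i$ the weight $\alpha_{il}/p_l$. Statement (b) says that the product of the weights along every cycle is at least one.

Assume (b). The cycles of length two show that all weights are positive. Let $\gamma_i$ be the smallest product of weights over all directed walks that end at $i$, including the empty walk. By (b) this minimum is attained by a simple path, so $\gamma_i\in(0,1]$ and $\gamma_i\le\gamma_l\alpha_{il}/p_l$. Consequently $s_l^{p_l\gamma_i/\gamma_l}\le1+s_l^{\alpha_{il}}$ for $l\ne i$, while $s_i^{p_i}\le N_i^*$. Theorem~\ref{thm:upper} now gives (a).

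Conversely, assume (a) with $\beta=1/(4m)$, and suppose that some cycle has a weight product less than one. Increase each weight on this cycle strictly, so that the product becomes one. The partial products of the new weights are positive numbers $\gamma_i$ with $\gamma_l\alpha_{il}/p_l<\gamma_i$ for every arc $l\to i$ of the cycle. For a large $t$, let $u_i:=\lceil t^{\gamma_i}\rceil$ on the cycle and $u_i:=0$ elsewhere. Choose $H$ larger than the total number of calls that \eqref{eq:main} allows on any instance described in Proposition~\ref{prop:race}(a).

Take the index $l$ and the instance provided by Proposition~\ref{prop:race}, and let $i$ be the successor of $l$ on the cycle. On this instance $N_i^*=1$, $s_l=48u_l^{1/p_l}$, and $\Lambda=\cO(\log t)$. For oracle $i$, the bound \eqref{eq:main} is therefore $\cO(t^{\gamma_l\alpha_{il}/p_l}\log^Ct)$, which is less than $u_i$ for large $t$. By Proposition~\ref{prop:race}(b), the guarantee fails with probability at least $1/(2m)>\beta$, a contradiction.
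\end{proof}

By Corollary~\ref{cor:basic}(b), a parameter-free method that does not slide needs only $\cO(N^*)$ calls in total. It is natural to require that sliding never be much worse than this.

\begin{corollary}\label{cor:total}
Let $m=2$, $q_f=q_g=q$, $p=q/(q-1)$, and $\beta<1/4$.
\begin{enumerate}[label=(\alph*)]
\item With probability at least $1-\beta$, Algorithm~\ref{alg:pf} with $(\gamma_f,\gamma_g)=(1,p/2)$ settles after $\tO(N^*)$ calls in total, of which $\tO(N_g^*+s_f^{p^2/2})$ are calls to $g$.
\item Suppose that a parameter-free algorithm reaches accuracy $\eps$ within $\tO(N^*)$ calls, with probability at least $1-\beta$, on every instance. Then for every large $s$ there is an instance with $f$ linear, $s_f\le s$, $g=0$, and $\sigma_g=0$ on which, with probability at least $1/4-\beta$, it makes $s^{p^2/2}/(\log s)^{\cO(1)}$ or more calls to $g$ before it reaches accuracy $\eps$.
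\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is a special case of Theorem~\ref{thm:upper}. For (b), apply Proposition~\ref{prop:race} with $u_f=\lfloor(s/48)^p\rfloor$, with $u_g=\lfloor(u_f/\log^{C}s)^{p/2}\rfloor$ for a large constant $C$, and with $H$ larger than the assumed total bound on both possible instances. If $l=g$, then $N^*=\cO(u_g^{2/p})$, so the assumed total bound is less than $u_f$. This contradicts Proposition~\ref{prop:race}(b), because $\beta<1/4$. Hence $l=f$, and the claim follows.
\end{proof}

The exponent $p^2/2$ equals $2$, $9/8$, $8/9$, and $1/2$ for $q=2$, $3$, $4$, and $\infty$. Bounded noise thus just preserves the order $\eps^{-1/2}$ of \cite{Lan16}, whereas a finite variance alone leaves no polynomial saving.

\subsection{When the oracle of $g$ is known to be exact}
The factor $\Lambda$ in Corollary~\ref{cor:lan} comes from repeating the calls to $g$ in every round. Such repetitions cannot be avoided, even if $L$ is known. Successive rare events can change the apparent mean of the oracle of $f$ several times, and each change can force the algorithm to learn a new part of $g$.

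\begin{theorem}\label{thm:log}
There are absolute constants $c,C>0$ with the following property. Let $K\ge2$ be an integer, $L\ge40\eps$, and $\sigma\ge CK\eps$. Consider the instances in which $g$ is $L$-smooth with an exact oracle, and $f$ is linear with $q_f=2$ and $\sigma_f\le\sigma$. Suppose that an algorithm, which may depend on $\eps$, $L$, $K$, and $\sigma$, reaches accuracy $\eps$ on each such instance within $K(1+\sigma_f^2/\eps^2)$ calls to $f$, with probability at least $3/4$. Then on some such instance, with probability at least $1/3$, it makes at least
\[
c\,\sqrt{\frac L\eps}\cdot\frac{\log(\sigma/\eps)}{\log K}
\]
calls to $g$ before it reaches accuracy $\eps$.
\end{theorem}

For a sufficiently large constant $K$, Corollary~\ref{cor:basic}(c) matches this bound up to a constant factor. The proof of Theorem~\ref{thm:log} is in the appendix. It uses the following form of the random-rotation argument of \cite{WS16}, which is also proved there.

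\begin{lemma}\label{lem:lock}
Let an instance be built from a uniformly random orthonormal family of $r$ vectors in $\mathbb R^d$, independent of the random coins of the algorithm and of the oracles. Initially all vectors are \emph{locked}. Each call unlocks some of them, by a rule that depends only on the coins and on the sequence of oracles called so far. Fix $\tau>0$, and call a point \emph{blind} if its inner product with every currently locked vector is at most $\tau/2$ in absolute value. Suppose that the answer to a blind query is a function of the query, the coins, and the vectors that are unlocked after this call. Then, except with probability $4r(2H+1)/(\tau^2(d-r))$, the first $H$ queries and the first $H+1$ incumbents are blind when they are chosen.
\end{lemma}

\section{Gradient sliding without the target accuracy}\label{sec:any}
Algorithm~\ref{alg:pf} uses $\eps$ to postpone the search for unseen noise until all observed errors are small. In this section we show that this use of $\eps$ is essential. Let $m=2$ and $q_f=q_g=q$, and put $\theta:=p/2\in[\frac12,1]$.

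\subsection{An accuracy-free algorithm}
Algorithm~\ref{alg:any} doubles the budget of the summand with the larger indicator, and it doubles the other budget as well when this is needed to maintain
\begin{equation}\label{eq:inv}
n_f^{\theta}\le n_g\le n_f.
\end{equation}

\begin{algorithm}[h]
\caption{PFSGS without a target accuracy}\label{alg:any}
\begin{algorithmic}[1]
\State Initialization: $\beta$, $\theta$, and $n_f=n_g=1$
\For{$j=1,2,\dots$}
\State Run SUGS$(n_f,n_g)$ and compute the indicators \eqref{eq:E}
\State If $E_f\ge E_g$, mark $f$, and also mark $g$ if $n_g<(2n_f)^\theta$
\State If $E_f<E_g$, mark $g$, and also mark $f$ if $n_g=n_f$
\State For each marked $i$, double $n_i$ and make round $j$ the $i$-candidate
\State Take as incumbent the output of the candidate with the smaller value of $\max\{E_f,E_g\}$
\EndFor
\end{algorithmic}
\end{algorithm}

Both budgets are powers of two, and \eqref{eq:inv} follows by induction. Both summands are marked in the first round, so both candidates always exist.

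\begin{theorem}\label{thm:any}
For each $\eps>0$, with probability at least $1-\beta$, Algorithm~\ref{alg:any} settles at accuracy $\eps$ after $\tO(N^*)$ calls in total, of which $\tO(N_g^*+(N_f^*)^\theta)$ are calls to $g$.
\end{theorem}

\begin{proof}
We work on the event of Lemma~\ref{lem:good}. Each round doubles a budget, so by \eqref{eq:inv} the budgets of round $j$ satisfy $j\le1+\log_2(n_fn_g)\le1+3\log_2n_i$ for both $i$. Choose $\Gamma=C\Lambda^3$ with $C$ so large that $n\ge\Gamma y$ implies $n\ge K_0(1+3\log_2n)^3y$ for all $y\in[1,N^*]$. Then a round has $E_i\le\delta$ whenever $n_i\ge\Gamma N_i^*$. Call a round \emph{safe} if $n_i\ge\Gamma(N_i^*)^\theta$ for both $i$. Since $s_i^p\le(N_i^*)^\theta$, a safe round with $\max\{E_f,E_g\}\le\delta$ outputs an $\eps$-solution.

Put $T_f:=4\Gamma^2N^*$ and $T_g:=2\Gamma^2(N_g^*+(N_f^*)^\theta)$, and let $(n_f,n_g)$ be the budgets after the update in some round. The $f$-candidate was run with $f$-budget $n_f/2$, and the $g$-candidate with $g$-budget $n_g/2$. We claim that the incumbent is an $\eps$-solution if $n_f\ge2T_f$ or $n_g\ge2T_g$. It suffices to show that both candidates are safe and that one of them has $\max\{E_f,E_g\}\le\delta$.

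Suppose first that $n_f\ge2T_f$. By \eqref{eq:inv}, all budgets of both candidates are at least $n_f^\theta/2\ge\Gamma(N^*)^\theta$, so both are safe. The $f$-candidate has $E_f\le\delta$. Because $f$ was marked in that round, either $E_g\le E_f$ or the two budgets were equal. In both cases $E_g\le\delta$.

Suppose next that $n_g\ge2T_g$. By \eqref{eq:inv}, both candidates have $f$-budget at least $T_g$ and $g$-budget at least $T_g^\theta$, so both are safe. The $g$-candidate has $E_g\le\delta$. Because $g$ was marked in that round, either $E_f<E_g$ or the $f$-budget exceeded $T_g^{1/\theta}/2\ge\Gamma N_f^*$. In both cases $E_f\le\delta$.

The budgets never decrease, so the algorithm settles as soon as one of the two conditions holds. Up to that time it performs $\cO(\Lambda)$ rounds, each with budgets $n_g\le n_f<2T_f$ and $n_g<2T_g$.
\end{proof}

\subsection{A matching lower bound}
For a Lipschitz $f$, the extra term in Theorem~\ref{thm:any} is of order $\eps^{-2\theta}=\eps^{-p}$. This price has to be paid even on instances that contain no noise at all.

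\begin{theorem}\label{thm:anylower}
Let $K\ge2$, let $k\ge32K$ be an even integer, and put $\eps:=1/(2\sqrt k)$ and $\eps':=\sqrt{8K}\,\eps$. Consider the instances in which $f$ is $1$-Lipschitz with an exact oracle and $g$ is linear with $\sigma_g\le1$. Suppose that an algorithm reaches accuracy $\eps'$ on each such instance within $K/(\eps')^2$ calls in total, with probability at least $3/4$. Then there is such an instance with $g=0$ and $\sigma_g=0$ on which, with probability at least $1/2$, it makes at least $\frac14(128K\eps^2)^{-p/2}$ calls to $g$ before it reaches accuracy $\eps$.
\end{theorem}

An algorithm that is not given the accuracy and makes $\tO(N^*)$ calls in total satisfies this hypothesis with $K$ polylogarithmic in $1/\eps$.

\begin{proof}
Let $v_0,\dots,v_k$ be a uniformly random orthonormal family, and set $\tau:=1/(8k^{3/2})$ and
\[
f(x):=\max_{1\le l\le k}\{\langle v_l,x\rangle-l\tau\}.
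\]
The oracle of $f$ returns $v_l$ for the smallest maximizing index $l$. The $l$-th call to $f$ unlocks $v_l$. If that query is blind, no piece with a larger index exceeds piece $l$, so the hypothesis of Lemma~\ref{lem:lock} holds. We have $-9/(8\sqrt k)\le\min_Xf\le-1/\sqrt k$.

In instance A, $g=0$ and its oracle is exact. While $v_k$ is locked, every blind point has $f(x)\ge-(k+\frac12)\tau\ge-3/(16\sqrt k)$, and so is not an $\eps$-solution.

In instance B, $g(x)=b\langle v_0,x\rangle$ with $b:=2\eps'=\sqrt{8K/k}\in[4/\sqrt k,\frac12]$. Its oracle returns $(B/\pi)bv_0$, where $B$ is a fresh Bernoulli variable with mean $\pi:=(2b)^p=(128K\eps^2)^{p/2}$. The $L^q$ norm of the noise is at most $2b\pi^{-1/p}=1$. The first call with $B=1$ unlocks $v_0$. We have $F(-v_0)\le-b$. While $v_0$ is locked, every blind point has $F(x)\ge-9/(8\sqrt k)-b/16>-b/2$, and so is not an $\eps'$-solution.

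Apply Lemma~\ref{lem:lock} to both instances with $H:=K/(\eps')^2=k/2$, and let $o(1)$ denote terms that vanish as $d\to\infty$. Let $\mathcal E$ be the event that fewer than $1/(4\pi)$ of the first $H$ calls on instance A are calls to $g$. With probability at least $\frac34\PP(\mathcal E)$, the event $\mathcal E$ occurs and the first $\lfloor1/(4\pi)\rfloor$ Bernoulli variables vanish. In that case the two runs agree for $H$ calls and $v_0$ stays locked. The hypothesis on instance B therefore gives $\frac34\PP(\mathcal E)\le\frac14+o(1)$.

On instance A, the vector $v_k$ stays locked during the first $H$ calls. Thus, with probability at least $\frac23-o(1)$, the algorithm makes at least $1/(4\pi)$ calls to $g$ before it reaches accuracy $\eps$. It remains to take $d$ large and to fix the orthonormal family by averaging.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Unknown smoothness and unknown noise affect gradient sliding in different ways. Smoothness can be estimated along the iterates, and not knowing it costs at most a logarithmic factor. Noise can remain unseen for about $s_i^{p_i}$ calls, and this forces a polynomial coupling between the oracle counts. On domains of known prox-diameter, Theorem~\ref{thm:main} describes all power-law forms of this coupling up to logarithmic factors. We have not determined the sharp logarithmic factors outside the setting of Theorem~\ref{thm:log}. The full trade-off for accuracy-free methods with more than two summands is also open, as is the strongly convex case.

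\appendix
\section{Deferred proofs}

\begin{proof}[Proof of Lemma~\ref{lem:lock}]
Fix all coins. Consider an auxiliary run in which every query, blind or not, is answered by the function in the hypothesis. In this run, each query, each incumbent, and the choice of the next vectors to unlock are determined by the vectors unlocked so far. By induction, given those vectors, the locked vectors form a uniformly random orthonormal family in their orthogonal complement, whose dimension is at least $d-r$. Hence a query or incumbent $x\in X$ and a vector $v$ that is locked when $x$ is chosen satisfy $\E\langle v,x\rangle^2\le1/(d-r)$ conditionally. Chebyshev's inequality and a union bound over $2H+1$ points and $r$ vectors show that all these points are blind, except with the stated probability. When they are all blind, the auxiliary run coincides with the actual run.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
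Put
\[
k:=\Big\lfloor\sqrt{\tfrac L{40\eps}}\Big\rfloor,\qquad\tau:=\tfrac1{8k^{3/2}},\qquad\rho:=2600K,\qquad J:=\Big\lfloor\log_\rho\tfrac{\sigma^2}{64\eps^2}\Big\rfloor.
\]
Then $k\ge1$, and $J\ge2$ if $C=8\cdot2600$. We construct $J$ instances that share the same function $g$.

\emph{The functions.} Let $\{v_{j,l}:1\le j\le J,\ 0\le l\le k\}$ be a uniformly random orthonormal family. Write $y_{j,0}:=\langle v_{j,0},x\rangle/\sqrt k$ and $y_{j,l}:=\langle v_{j,l},x\rangle$ for $l\ge1$, and define
\[
g(x):=5k^2\eps\sum\nolimits_{j=1}^J\sum\nolimits_{l=1}^k\big[\,|y_{j,l-1}-y_{j,l}|-\tau\big]_+^2.
\]
The function $[|\cdot|-\tau]_+^2$ is convex and $2$-smooth, and $\sum_{j,l}(y_{j,l-1}-y_{j,l})^2\le4\|x\|_2^2$. Thus $g$ is convex and its gradient has Lipschitz constant at most $40k^2\eps\le L$. In instance $j$ we take $f(x)=\langle b_j,x\rangle$ with $b_j:=-4\eps v_{j,0}$.

At the unit vector $(v_{j,0}+k^{-1/2}\sum_{l\ge1}v_{j,l})/\sqrt2$, the objective of instance $j$ equals $-2\sqrt2\,\eps$. Now suppose that $|y_{j,k}|\le\tau/2$, and put $t:=\langle v_{j,0},x\rangle$. By the Cauchy--Schwarz inequality,
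\[
g(x)\ge5k\eps\big[t/\sqrt k-(k+\tfrac12)\tau\big]_+^2\ge5\eps\,[t-\tfrac15]_+^2,
\]
so the objective is at least $-4\eps t+5\eps[t-\frac15]_+^2\ge-\frac85\eps$. Therefore
\begin{equation}\label{eq:need}
\text{every $\eps$-solution of instance $j$ has }|\langle v_{j,k},x\rangle|>\tau/2.
\end{equation}

\emph{The oracles.} Each call to $f$ draws independent Bernoulli variables $B_1,\dots,B_J$ with $\E B_l=\rho^{-l}$. In instance $j$ it returns $\sum_{l\le j}B_l\rho^l(b_l-b_{l-1})$, where $b_0:=0$. The mean of this answer is $b_j$, and its variance is at most $32\eps^2\sum_{l\le j}\rho^l\le64\eps^2\rho^j\le\sigma^2$. By hypothesis, the algorithm reaches accuracy $\eps$ on instance $j$ within $T_j:=65K\rho^j$ calls to $f$, with probability at least $3/4$.

We run the algorithm on all $J$ instances with the same orthonormal family and the same coins. For $j<J$, let $\mathcal E_j$ be the event that it succeeds in this way on instance $j$ and that $B_l=0$ for all $l>j$ in the first $T_j$ calls to $f$. The complement of $\mathcal E_j$ has probability at most $\frac14+2T_j\rho^{-j-1}=\frac3{10}$. By Markov's inequality, with probability at least $1/2$ at least $\frac25(J-1)$ of these events occur. On $\mathcal E_j$, the run on instance $J$ agrees with the run on instance $j$ until the time $t_j$ at which the latter reaches accuracy $\eps$.

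\emph{Counting the calls to $g$.} Consider the run on instance $J$. Chain $j$ is \emph{opened}, and $v_{j,0}$ is unlocked, at the first call to $f$ in which $B_l=1$ for some $l\ge j$. Each call to $g$ unlocks the next vector of every open chain. The answers of the oracle of $f$ involve only unlocked vectors. At a blind point, every term of $g$ that involves two locked vectors vanishes together with its gradient. Hence Lemma~\ref{lem:lock} applies. Take $H:=T_{J-1}+kJ$, and take $d$ so large that the conclusion of the lemma fails with probability at most $1/6$. With probability at least $1/3$, this conclusion holds and at least $\frac25(J-1)$ of the events $\mathcal E_j$ occur. We assume both from now on.

Let $j^*$ be the largest index such that $\mathcal E_{j^*}$ occurs. Up to time $t_{j^*}$, at most $T_{J-1}$ calls to $f$ are made and chain $J$ is closed. By \eqref{eq:need}, no $\eps$-solution of instance $J$ is found up to time $t_{j^*}$ or up to the $kJ$-th call to $g$, whichever comes first. If the latter comes first, then $kJ$ calls to $g$ precede the first $\eps$-solution.

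Otherwise, time $t_{j^*}$ lies within the first $H$ calls. Consider any $j$ such that $\mathcal E_j$ occurs. Up to time $t_j$ all chains with a larger index are closed. Since $v_{j^*,k}$ is unlocked at time $t_{j^*}$ by \eqref{eq:need}, it follows that $t_j\le t_{j^*}$. By \eqref{eq:need} again, $v_{j,k}$ is unlocked at time $t_j$, so at least $k$ calls to $g$ are made between the opening of chain $j$ and time $t_j$. These periods are disjoint for different $j$.

In both cases at least $\frac25(J-1)k$ calls to $g$ precede the first $\eps$-solution. This number is at least $c\sqrt{L/\eps}\,\log(\sigma/\eps)/\log K$ for an absolute constant $c>0$. By averaging, some fixed orthonormal family attains probability at least $1/3$.
\end{proof}

\end{document}
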